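\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\MSE}{{\sf MSE}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\sh}{\hat{s}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\ph}{\hat{p}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\Wt}{\tilde{W}}
\newcommand{\ib}{\bar{\imath}}
\newcommand{\Vr}{V_{\sf r}}
\newcommand{\one}{\mathbf{1}}
\def\eps{\epsilon}
\DeclareMathOperator\E{\sf E}
\let\P\relax
\DeclareMathOperator\P{\sf P}
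\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Closed-Loop Communication and Bayesian Estimation of Fixed States on Regular Finite-Alphabet Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We consider integrated sensing and communication over a finite-alphabet memoryless channel governed by a fixed, random, continuous state. Seo found the first-order tradeoff between rate and Bayesian mean-squared error (MSE) for open-loop codes with vanishing error probability. Under smoothness and identifiability conditions, we find it for transmitters that react to the sensing output. The result covers every feedback alphabet size, every error probability, bounded vector states, and correlated outputs. For unrestricted feedback we also determine the second-order term of the normalized MSE, provided that the communication channel has positive transition probabilities and the rate is below the capacity of every state. At blocklength $n$, this term is an explicit multiple of $\sqrt{\ln(1/\eps_n)/n}$ if the error probability $\eps_n\le n^{-1/2}$ decays subexponentially. It is an explicit multiple of $\sqrt{(\ln n)/n}$ if the error probability is fixed and a density condition holds. Both coefficients involve a new dispersion, in which the state estimation error adds to the part of the channel noise that the sensing output does not reveal.
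\end{abstract}
\begin{IEEEkeywords}
Integrated sensing and communication, feedback, Bayesian Cram\'er-Rao bound, channel dispersion, moderate deviations, constant composition codes
\end{IEEEkeywords}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries data and probes the environment \cite{Xiong}. Many quantities of interest, such as a range or an interference level, hardly change during a codeword. A transmitter that hears its own echo, or has a link from the sensing receiver, learns about them while it is still transmitting. It can then reshape the rest of the codeword.

For a fixed continuous state, Seo \cite[Thm.~1]{Seo} characterized the tradeoff between the rate and the limit of $n$ times the Bayesian mean-squared error (MSE). The proof uses constant composition codes and the asymptotically tight Bayesian Cram\'er-Rao bound (ATBCRB) of \cite{AT}. Y{\i}lmaz \emph{et al.} \cite{Yilmaz} obtained the counterpart for vector states on Gaussian multi-antenna channels, and an appendix of \cite{Quantum} treats quantum sensor states. These are first-order results for codewords chosen in advance. Closed-loop codes for a fixed state were studied by Chang \emph{et al.} \cite{Chang}, who gave an achievable region for finitely many states under a detection-exponent criterion. Other work on feedback or finite blocklength concerns states that change over time \cite{Sturma, Nikbakht, Mohajer}.

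This paper solves the closed-loop version of the problem in \cite{Seo}, under the regularity conditions listed in Section~\ref{sec:form}. Its contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:first} gives the rate-MSE region for every feedback alphabet size $K\in\{1,2,\dots,\infty\}$ and every error probability $\eps\in[0,1)$. The state may be a vector, and the two channel outputs may be correlated. The formula of \cite{Seo} is the scalar case with $K=1$ and $\eps=0$.

\item Theorem~\ref{thm:second} gives the exact second-order term for $K=\infty$. It assumes a positive communication channel and a rate below the capacity of every state. The error probability is either subexponential and at most $n^{-1/2}$, or fixed and subject to a density condition. In the model of \cite{Seo}, the dispersion that governs this term is
\[
\E[\Var(\imath\,|\,X)]+\frac{(\partial I/\partial s)^2}{J},
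\]
where $\imath$ is the information density, $I$ the mutual information, and $J$ the Fisher information. The first summand is the usual channel dispersion. The second is the price of knowing the state only through sensing. In our example the sum approaches three times the usual dispersion.

\item Under feedback, the composition of the transmitted sequence is random, and the ATBCRB sees only its mean. Both converses rest instead on an MSE bound in terms of the \emph{realized} composition (Lemma~\ref{lem:lower}). The second-order converse also uses a change of measure that moves the state while keeping the transmitter's observations fixed.
\end{itemize}

Several ideas come from earlier work. Learning the state first and then selecting a composition is the strategy of \cite{Chang}. The outage constraint is familiar from mixed channels \cite{Yagi}. Giving up on the most expensive states parallels truncated channel inversion \cite{CTB}. For that problem Yang \emph{et al.} \cite{Yang} found a $\sqrt{(\ln n)/n}$ term, with the state known exactly at the transmitter; theirs is the closest precedent for Theorem~\ref{thm:second}. Moderate deviations for a known channel are treated in \cite{AW}, and \cite{WSA} steers the information density with noiseless feedback. Lemma~\ref{lem:lower} belongs to the family of weighted van Trees inequalities \cite{BMZ, GL}, and observation-dependent bounds of this kind also appear in \cite{Bacharach}.

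\section{Formulation \& Preliminary}\label{sec:form}
\subsection{Formulation}
Logarithms are natural. The alphabets $\Xc,\Yc,\tilde{\Yc}$ are finite. The state $S$ has density $\pi$ on a compact box $\Sc\subset\mathbb{R}^d$ and is drawn once. Given $S=s$, the channel is memoryless with law $P_s(y,\yt|x)$, continuous in $s$. Its marginals are the sensing channel $W_s(y|x)$ and the communication channel $\Wt_s(\yt|x)$. The model of \cite{Seo} has $d=1$ and $P_s=W_s\Wt_s$.

For an input distribution $p$, let $I(p,s)$ be the mutual information across $\Wt_s$. With the score $\ell_s(x,y)=\nabla_s\ln W_s(y|x)$, put
\[
J(p,s)=\sum_{x,y}p(x)W_s(y|x)\,\ell_s(x,y)\ell_s(x,y)^{\sf T},\qquad \Phi(p,s)=\tr J(p,s)^{-1},
\]
where $\Phi=\infty$ if $J$ is singular. The function $\Phi$ is convex in $p$. We write $J\succeq\eta$ if all eigenvalues of $J$ are at least $\eta$, and $p_0$ for the uniform distribution on $\Xc$. The following are assumed throughout.
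\begin{itemize}
\item[(A1)] The density $\pi$ is $C^1$, positive in the interior of $\Sc$ and zero on its boundary, and $\int|\nabla\pi|^2/\pi<\infty$.
\item[(A2)] The map $s\mapsto W_s$ is $C^2$ and injective, the support of $W_s$ does not depend on $s$, and $J(p_0,s)$ is nonsingular for all $s\in\Sc$.
\end{itemize}
Individual input letters may be uninformative. Theorem~\ref{thm:second} needs one more condition.
\begin{itemize}
\item[(A3)] The map $s\mapsto P_s$ is $C^2$, the support of $P_s$ does not depend on $s$, and $\Wt_s(\yt|x)>0$ for all $s,x,\yt$.
\end{itemize}

A code of length $n$ and rate $R$ has
\begin{itemize}
\item a message $M$, uniform on $[1:\lceil e^{nR}\rceil]$ and independent of $S$,
\item encoding maps $X_i=x_i(M,Y^{i-1})$,
\item a decoder $\hat M(\Yt^n)$, and
\item an estimator $\sh(M,Y^n)\in\Sc$.
\end{itemize}
It is a \emph{$K$-branch code} if each message can lead to at most $K$ different sequences $X^n$. Thus $K=1$ means open-loop coding, and $K=\infty$ means no restriction. A transmitter whose entire feedback takes at most $K$ values uses a $K$-branch code. The codes that we construct for finite $K$ need only one $K$-ary feedback symbol.

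Let $P_e=\P(\hat M\ne M)$, averaged over the message and the state, and let $\MSE(m)=\E[\,|\sh-S|^2\,|\,M=m]$. The region $\Rc_{K,\eps}$ is the closure of the set of $(R,\alpha)\in\mathbb{R}_+^2$ for which some sequence of $K$-branch codes of rate $R$ satisfies
\[
\limsup_{n\to\infty}P_e\le\eps,\qquad \limsup_{n\to\infty}\max_m n\MSE(m)\le\alpha .
\]
At finite length, $\alpha^*(n,R,\eps)$ is the infimum of $\max_m n\MSE(m)$ over unrestricted codes of rate $R$ with $P_e\le\eps$.

\subsection{Preliminary}
The letters $C,c$ denote positive constants that do not depend on $n$, the code, or the message. We use three standard facts.

First, if a martingale $\Psi$ starts at zero and has increments bounded by $b$ and predictable variation $\langle\Psi\rangle$, then \cite{Freedman}
\begin{align}
\P(\Psi\le-x,\ \langle\Psi\rangle\le v)\le\exp\Big(-\frac{x^2}{2(v+bx)}\Big),\qquad x,v>0. \label{eq:freedman}
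\end{align}
Second, let $\Sigma_n$ be a sum of $n$ independent, centered, uniformly bounded variables whose laws may depend on $n$. If $\Var(\Sigma_n)/n\to v>0$, $x_n/\sqrt n\to\infty$ and $x_n/n\to0$, Kolmogorov's exponential inequalities \cite[Thm.~5.2.2]{Stout} give
\begin{align}
\ln\P(\Sigma_n\le-x_n)=-(1+o(1))\,x_n^2/(2nv). \label{eq:md}
\end{align}
Third, when a lower semicontinuous function of $(p,s)$ is minimized over $p$ in a compact set, the minimum and some minimizer are Borel functions of $s$ \cite[Prop.~7.33]{BS}.

Let $\ph_t$ be the type of $X^t$, let $\ph=\ph_n$, and put $L_t(s)=\sum_{i\le t}\ell_s(X_i,Y_i)$. For a fixed time interval $\Tc$, define the centered counts
\[
N_\Tc(x,y,\yt)=\sum_{i\in\Tc}\one\{X_i=x\}\big(\one\{Y_i=y,\Yt_i=\yt\}-P_S(y,\yt|x)\big).
\]
We write $|N_\Tc|$ for their $\ell_1$ norm, $N=N_{[1:n]}$, and $N^Y(x,y)=\sum_{\yt}N(x,y,\yt)$. Given $(M,S)$, each count is a sum of bounded martingale differences. By Azuma's inequality, every code satisfies
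\begin{align}
\P\big(|N_\Tc|>u\sqrt{|\Tc|}\ \big|\ M,S\big)\le Ce^{-cu^2},\qquad u>0. \label{eq:azuma}
\end{align}

The Fisher information of a closed-loop code for a given message is $nJ(\E[\ph|S=s],s)$. A bound that uses only this quantity, as the ATBCRB does, leads to $\E\Phi(\E[\ph|S],S)$. By Jensen's inequality this can be smaller than $\E\Phi(\ph,S)$. The next two lemmas show that the latter is the relevant quantity.

\begin{lemma}\label{lem:lower}
Fix $\eta>0$. For every code and every message $m$,
\[
n\MSE(m)\ge\E\big[\min\{\Phi(\ph,S),1/\eta\}\,\big|\,M=m\big]-C/\sqrt n .
\]
\end{lemma}
\begin{IEEEproof}
Condition on $M=m$, so that $Y^n$ has law $Q_s(y^n)=\prod_iW_s(y_i|x_i(m,y^{i-1}))$. Write $L=L_n(s)=\nabla\ln Q_s$ and $J=J(\ph,s)$. At $s=S$,
\begin{align}
L=\sum_{x,y}N^Y(x,y)\ell_S(x,y),\qquad \nabla L=-nJ+\sum_{x,y}N^Y(x,y)\nabla\ell_S(x,y). \label{eq:score}
\end{align}
Obtain $A=A(\ph,s)$ from $J$ by replacing each eigenvalue $u$ with $1/\max\{u,\eta\}$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, so $A$ is bounded and Lipschitz in $s$, uniformly in $\ph$.

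For fixed $y^n$, the type $\ph$ does not involve $s$. We may therefore integrate by parts in $s$, and (A1) removes the boundary terms:
\begin{align}
\E|AL|^2=\sum_{y^n}\int\pi\,(A^2L)\cdot\nabla Q_s\,ds=-\sum_{y^n}\int Q_s\dv(\pi A^2L)\,ds=n\E\tr(A^2J)+O(\sqrt n). \label{eq:ibp}
\end{align}
In the last step, all other terms of the divergence are $O(|N|)$ by \eqref{eq:score}, and we applied \eqref{eq:azuma}.

Let $A_j$ be the $j$th column of $A$, and define the vector $\Xi$ by $\Xi_j=\dv(\pi Q_sA_j)/(\pi Q_s)$. Another integration by parts gives $\E[(\sh-S)\cdot\Xi]=\E\tr A$. By (A1), $\E|\Xi-AL|^2\le C$, so \eqref{eq:ibp} yields $\E|\Xi|^2=n\E\tr(A^2J)+O(\sqrt n)$. Expanding $\E|\sqrt n(\sh-S)-\Xi/\sqrt n|^2\ge0$, we get
\[
n\MSE(m)\ge\E\tr(2A-A^2J)-C/\sqrt n .
\]
An eigenvalue $u\ge\eta$ of $J$ contributes $1/u$ to this trace. An eigenvalue $u<\eta$ contributes $2/\eta-u/\eta^2\ge1/\eta$.
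\end{IEEEproof}

Our codes begin with a \emph{pilot block}, a fixed sequence of type $p_0$ and length $n_0\ge\sqrt n$. Let $s_0\in\Sc$ minimize the $\ell_1$ distance between $p_0\times W_s$ and the joint type of $(X^{n_0},Y^{n_0})$. For $t\ge n_0$ and a radius $\rho$, let $\sbar_t$ minimize the $\ell_1$ distance between $\ph_t\times W_s$ and the joint type of $(X^t,Y^t)$, over $s\in\Sc$ with $|s-s_0|\le\rho$.

\begin{lemma}\label{lem:upper}
A code with a pilot block satisfies $|s_0-S|\le C|N_{[1:n_0]}|/n_0$. Fix $\eta>0$ and then any sufficiently small $\rho>0$. On the event $\Gc_t=\{J(\ph_t,S)\succeq\eta,\ |s_0-S|\le\rho\}$,
\begin{align}
|\sbar_t-S|&\le C|N_{[1:t]}|/t, \label{eq:rough}\\
L_t(\sbar_t)&=L_t(S)-tJ(\ph_t,S)(\sbar_t-S)+O(|N_{[1:t]}|^2/t). \label{eq:lin}
\end{align}
Moreover, there is an estimator such that, for every event $\Gc\subseteq\Gc_n$,
\begin{align}
n\MSE(m)\le\E[\Phi(\ph,S)\one_\Gc\,|\,M=m]+C/\sqrt n+Cn\P(\Gc^c\,|\,M=m). \label{eq:upper}
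\end{align}
\end{lemma}
\begin{IEEEproof}
Suppose that $J(p,s)\succeq\eta$. For a unit vector $u$,
\[
\sum_{x,y}p(x)|u\cdot\nabla W_s(y|x)|\ge u^{\sf T}J(p,s)u/\max|\ell|\ge c .
\]
For small $\rho$ and $|s'-s|\le2\rho$, Taylor's theorem then gives $\|p\times W_{s'}-p\times W_s\|_1\ge c|s'-s|$ and $J(p,s')\succeq\eta/2$. For $p=p_0$, injectivity and compactness extend the first inequality to all $s,s'$. The true state attains a distance of at most $|N_{[1:t]}|/t$, so the triangle inequality proves \eqref{eq:rough} and the bound on $s_0$.

The pair $(x,y)$ occurs $t\ph_t(x)W_S(y|x)+\sum_{\yt}N_{[1:t]}(x,y,\yt)$ times up to time $t$. Insert this in $L_t(\sbar_t)$, and expand
\[
W_S=W_{\sbar_t}\big(1+\ell_{\sbar_t}\cdot(S-\sbar_t)\big)+O(|S-\sbar_t|^2).
\]
Since scores have mean zero and $\ell,J$ are Lipschitz in $s$, \eqref{eq:lin} follows from \eqref{eq:rough}.

Let $\sh$ be the projection onto $\Sc$ of $\sbar_n+J(\ph,\sbar_n)^{-1}L_n(\sbar_n)/n$, with $\sh=\sbar_n$ if the matrix is singular. Projection does not increase the distance to $S$. On $\Gc$ we have $A=J(\ph,S)^{-1}$, so \eqref{eq:rough} and \eqref{eq:lin} give
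\[
\sqrt n\,|\sh-S|\le|AL|/\sqrt n+C|N|^2/n^{3/2}.
\]
The two terms have $L^2$ norms $O(1)$ and $O(n^{-1/2})$. Now use \eqref{eq:ibp}, noting that $\tr(A^2J)$ is bounded and equals $\Phi(\ph,S)$ on $\Gc$. On $\Gc^c$, use the boundedness of $\Sc$.
\end{IEEEproof}

A \emph{policy} divides time into the pilot block and data blocks $b=1,\dots,B$ of fixed lengths $n_b$. It selects the input type $p_b$ of block $b$ from the pilot outputs $Y^{n_0}$ and the joint types of $(X,Y)$ in earlier blocks. By memorylessness, the policy alone determines the joint law of $S$, $Y^{n_0}$ and the joint types of $(X,Y,\Yt)$ in all blocks. In particular, this law is the same for every message and codebook. Let $\hat I_b$ be the empirical mutual information between $X$ and $\Yt$ in block $b$.

The next lemma adapts maximum mutual information decoding \cite{CK} and the Verd\'u--Han converse \cite{VH} to a transmitter whose feedback the decoder does not see.

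\begin{lemma}\label{lem:coding}
Let $\gamma>0$.

(i) For every policy there is a rate-$R$ code that follows it for every message and has
\[
P_e\le\P\Big(\sum_{b=1}^Bn_b\hat I_b<nR+\gamma\Big)+(n+1)^{CB}e^{-\gamma}.
\]
Its input sequence is determined by the message and $(p_1,\dots,p_B)$.

(ii) For every rate-$R$ code, the event
\[
\Ac=\Big\{\prod_i\Wt_S(\Yt_i|X_i)\le e^{nR-\gamma}\max_q\prod_iq(\Yt_i)\Big\},
\]
where $q$ ranges over distributions on $\tilde\Yc$, satisfies $\P(\Ac)\le P_e+(n+1)^{|\tilde\Yc|}e^{-\gamma}$.
\end{lemma}
\begin{IEEEproof}
(i) For each message, block and type, draw an independent uniform sequence of that type. The encoder sends the sequences that the policy calls for. The decoder scores a message by the largest value of $\sum_bn_b\hat I_b$ over all choices of types, and outputs a message of highest score.

The sequences of a wrong message are independent of $\Yt^n$. Each has a prescribed joint type with the output block, of mutual information $\hat I$, with probability at most $(n+1)^{|\Xc|}e^{-n_b\hat I}$. By a union bound over joint types, a wrong message scores at least $nR+\gamma$ with probability at most $(n+1)^{CB}e^{-nR-\gamma}$. There are at most $e^{nR}$ wrong messages. The bound thus holds on average, and hence for some codebook.

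(ii) Fix $s$ and factor $P_s(y,\yt|x)=\Wt_s(\yt|x)P_s(y|x,\yt)$. For fixed $(m,\yt^n)$, the product $\prod_iP_s(y_i|x_i(m,y^{i-1}),\yt_i)$ sums to one over $y^n$. Each $\yt^n$ is decoded to one message. Therefore
\[
\P(\Ac,\hat M=M\,|\,S=s)\le e^{-\gamma}\sum_{\yt^n}\max_q\prod_iq(\yt_i),
\]
and each type class contributes at most one to the sum.
\end{IEEEproof}

The best composition need not be continuous in the state. The last lemma lets us evaluate it at an estimate nonetheless.

\begin{lemma}\label{lem:select}
Let $f$ be a Borel map from $\Sc$ to input distributions. There are finite-valued maps $\chi_h:\Sc\to\Sc$, $0<h\le1$, with $|\chi_h(s)-s|\le Ch$ and the following property. If $h_n\to0$ and $|S_n-S|/h_n$ is bounded in probability, then $f(\chi_{h_n}(S_n))\to f(S)$ in probability.
\end{lemma}
\begin{IEEEproof}
Cut each side of $\Sc$ into $\lceil1/h\rceil$ equal parts. In each cell, choose a point at which the distance of $f$ from its cell mean is at most the cell average of that distance. Let $\chi_h$ map the cell to this point. Then $|f(\chi_h(s'))-f(s)|$ is at most three times the average of $|f-f(s)|$ over the cell of $s'$. If $s$ is a Lebesgue point of $f$, this average tends to zero uniformly over $|s'-s|\le uh$, for each fixed $u$. Almost every $s$ is a Lebesgue point.
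\end{IEEEproof}

\section{Main Results}
\subsection{The Rate-MSE Region}
An open-loop code must use one composition for all states. With feedback, the composition can be a function of the state.

\begin{theorem}\label{thm:first}
Assume (A1) and (A2). For $K\in\{1,2,\dots,\infty\}$ and $\eps\in[0,1)$, a pair $(R,\alpha)\in\mathbb{R}_+^2$ belongs to $\Rc_{K,\eps}$ if and only if
\begin{align}
\P\big(I(f(S),S)<R\big)\le\eps,\qquad \alpha\ge\E\big[\tr J(f(S),S)^{-1}\big] \label{eq:region}
\end{align}
for some Borel map $f$ from $\Sc$ to input distributions that takes at most $K$ values. For $K=\infty$ the range of $f$ is unrestricted.
\end{theorem}

For $K=1$ and $\eps=0$, the map is a constant $p$, and by continuity the first condition reads $R\le\min_sI(p,s)$. With $d=1$ this is the region of \cite[Thm.~1]{Seo}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:first}]
\textbf{Achievability:} Let $f$ satisfy \eqref{eq:region}. Fix $\xi\in(0,1)$ and put $f'=(1-\xi)f+\xi p_0$. Then
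\[
I(f'(s),s)\ge(1-\xi)I(f(s),s),\qquad \Phi(f'(s),s)\le\Phi(f(s),s)/(1-\xi),
\]
and there is $\eta>0$ with $J(f'(s'),s)\succeq2\eta$ for all $s,s'$.

Send $n_0=|\Xc|\lceil\sqrt n\rceil$ pilots and one data block. The type of the data block is the one nearest to $f'(\chi_h(s_0))$, where $h=n_0^{-1/2}$ and $\chi_h$ is given by Lemma~\ref{lem:select} for $f'$. This policy has at most $K$ branches. By Lemmas~\ref{lem:upper} and~\ref{lem:select} and \eqref{eq:azuma}, $\ph\to f'(S)$ and $\hat I_1\to I(f'(S),S)$ in probability.

Lemma~\ref{lem:coding}(i) with $\gamma=\sqrt n$ gives $\limsup P_e\le\eps$ at every rate below $(1-\xi)R$. If $R=0$, one message suffices and $P_e=0$. For large $n$ we always have $J(\ph,S)\succeq\eta$, so $\P(\Gc_n^c)\le Ce^{-c\sqrt n}$. By \eqref{eq:upper} and bounded convergence, $\limsup\max_mn\MSE(m)\le\alpha/(1-\xi)$. Let $\xi\to0$.

\textbf{Converse:} Let $(R,\alpha)\in\Rc_{K,\eps}$. A diagonal choice gives $K$-branch codes with $n\to\infty$, rates $R_n\to R$, $\limsup P_e\le\eps$ and $\limsup\max_mn\MSE(m)\le\alpha$.

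Let $\hat I$ be the empirical mutual information of $(X^n,\Yt^n)$. The empirical channel maximizes the likelihood, so $\{n\hat I\le nR_n-\gamma\}\subseteq\Ac$. Also, $\hat I-I(\ph,S)\to0$ in probability by \eqref{eq:azuma}. Lemma~\ref{lem:coding}(ii) with $\gamma=\sqrt n$ therefore gives $\xi_n\to0$ such that
\[
\P\big(I(\ph,S)<R-\xi_n\big)\le\eps+o(1).
\]
For each $n$, condition on a message for which this inequality holds. Along a subsequence, $(\ph,S)$ converges in law to a pair $(p_\infty,S)$. If $K$ is finite, each law of $\ph$ has at most $K$ atoms, and so the support $\Pc$ of $p_\infty$ has at most $K$ points.

The sets $\{I<R-\xi\}$ are open, so $\P(I(p_\infty,S)<R)\le\eps$. The function $\min\{\Phi,1/\eta\}$ is continuous. Applying Lemma~\ref{lem:lower} and then letting $\eta\to0$ gives $\E\Phi(p_\infty,S)\le\alpha$.

It remains to replace $p_\infty$ by a function of $S$. Let $\Phi_0(s)=\min_{p\in\Pc}\Phi(p,s)$. Let $\Phi_1(s)$ be the same minimum subject to $I(p,s)\ge R$, with $\min\emptyset=\infty$. Put $\varphi(s)=\P(I(p_\infty,s)<R\,|\,S=s)$. Then
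\[
\alpha\ge\E\big[\Phi_0(S)+(1-\varphi(S))(\Phi_1(S)-\Phi_0(S))\big],\qquad \E\varphi(S)\le\eps,
\]
with $0\cdot\infty=0$. As $S$ has no atoms, there is a set $\Oc$ of probability $\eps$ on which $\Phi_1-\Phi_0$ is at least as large as anywhere outside it. Replacing $\varphi$ by $\one_\Oc$ does not increase the expectation. Take $f(s)\in\Pc$ to attain $\Phi_0(s)$ on $\Oc$ and $\Phi_1(s)$ almost everywhere else. This $f$ satisfies \eqref{eq:region}.
\end{IEEEproof}

For $K=\infty$ the optimization can be done state by state. Define
\[
D(r,s)=\min\{\Phi(p,s):I(p,s)\ge r\},\qquad \Delta(s)=D(R,s)-D(0,s).
\]
Thus $\Delta(s)$ is the sensing cost of carrying rate $R$ in state $s$.

\begin{corollary}\label{cor:closed}
Under (A1) and (A2), $(R,\alpha)\in\Rc_{\infty,\eps}$ if and only if
\[
\alpha\ge\alpha_\eps(R):=\E D(0,S)+\min_{\Oc:\,\P(S\in\Oc)\le\eps}\E[\Delta(S)\one\{S\notin\Oc\}].
\]
In particular, $\alpha_0(R)=\E D(R,S)$.
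\end{corollary}
\begin{IEEEproof}
In \eqref{eq:region}, fix the set $\Oc$ of states allowed to violate the rate constraint, and minimize over $f(s)$ for each $s$.
\end{IEEEproof}

\subsection{The Second-Order Term}
At finite length, the transmitter must supply somewhat more than $nR$ nats of information density, and it pays for this margin in MSE. The size of the margin depends on how well it can predict the information density from what it has observed.

Assume (A3). For $(X,Y,\Yt)\sim p\times P_s$, let
\[
\imath_{p,s}(x,\yt)=\ln\frac{\Wt_s(\yt|x)}{\sum_{x'}p(x')\Wt_s(\yt|x')},\qquad \ib_{p,s}(x,y)=\E[\imath_{p,s}(X,\Yt)\,|\,X=x,Y=y].
\]
Put
\[
\Vr(p,s)=\E[(\imath_{p,s}-\ib_{p,s})^2],\qquad g(p,s)=\E[\nabla_s\ib_{p,s}]=\nabla_sI(p,s)-\E[\imath_{p,s}\ell_s].
\]
The last equality follows by differentiating $I(p,s)=\E\ib_{p,s}$. For nonsingular $J(p,s)$, define the dispersion
\begin{align}
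V(p,s)=\Vr(p,s)+g(p,s)^{\sf T}J(p,s)^{-1}g(p,s). \label{eq:V}
\end{align}
Let $V^*(s)$ be the minimum of $V(p,s)$ over all $p$ that attain $D(R,s)$. Let $\mu(s)$ be the right derivative of the convex function $D(\cdot,s)$ at $R$.

\begin{theorem}\label{thm:second}
Assume (A1)--(A3), and let $0<R<C_{\min}:=\min_s\max_pI(p,s)$.

(a) If $0<\eps_n\le n^{-1/2}$ and $\ln(1/\eps_n)=o(n)$, then
\[
\alpha^*(n,R,\eps_n)=\alpha_0(R)+\Big(\E\big[\mu(S)\sqrt{V^*(S)}\big]+o(1)\Big)\sqrt{\frac{2\ln(1/\eps_n)}{n}} .
\]

(b) Let $\eps\in(0,1)$. Suppose that $\P(\Delta(S)>\lambda)=\eps$ for some $\lambda>0$, and that the law of $\Delta(S)$ has a bounded positive density in a neighborhood of $\lambda$. Then
\[
\alpha^*(n,R,\eps)=\alpha_\eps(R)+\Big(\E\big[\mu(S)\sqrt{V^*(S)}\,\one\{\Delta(S)<\lambda\}\big]+o(1)\Big)\sqrt{\frac{\ln n}{n}} .
\]
\end{theorem}

The optimal composition need not be unique or continuous in $s$. If the outputs are conditionally independent, as in \cite{Seo}, then $\ib$ depends on $x$ only, and
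\[
V=\E[\Var(\imath\,|\,X)]+\nabla_sI^{\sf T}J^{-1}\nabla_sI .
\]
At the other extreme, if $\Yt$ is a function of $(X,Y)$, then $\Vr=0$ and $g=\E[\nabla_s\imath]=0$, so both coefficients vanish. Hence the second-order term depends on the joint law of the outputs, although the region depends only on the marginals.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:second}]
Put $a=\ln(1/\eps_n)$ in case (a) and $a=\frac12\ln n$ in case (b), and let $\delta=\sqrt{2a/n}$. In both cases
\[
a\ge\tfrac12\ln n,\qquad \delta\to0,\qquad n^{-1/2}=o(\delta),\qquad a=o(n\delta).
\]
In case (b), let $\Oc$ be the event $\{\Delta(S)>\lambda\}$, so that $\alpha_\eps(R)=\E[D(0,S)+\Delta(S)\one_{\Oc^c}]$.

By (A3), $\imath$, $\ib$ and their first two derivatives in $s$ are bounded and continuous in $(p,s)$. Also, $I$ is Lipschitz in $(p,s)$, with constant $C_I$ say.

Fix $R_1\in(R,C_{\min})$. We first check that $D$ is bounded and Lipschitz on $(-\infty,R_1]\times\Sc$. Mixing a capacity-achieving input with a small multiple of $p_0$ bounds $D$ uniformly up to some rate above $R_1$. Since $D$ is convex and nondecreasing in $r$, it is uniformly Lipschitz in $r\le R_1$. If $p$ attains $D(r,s)$, then $J(p,s)\succeq c$. Using the same $p$ at a nearby $s'$ gives
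\[
D(r-C_I|s-s'|,s')\le D(r,s)+C|s-s'|,
\]
which proves the claim. Call the Lipschitz constant $C_D$.

Fix $\eta>0$ such that $J(p_0,s)\succeq2\eta$ and $D(R_1,s)\le1/(2\eta)$ for all $s$. The pairs $(p,s)$ for which $p$ attains $D(R,s)$ form a compact set on which $V$ is continuous. So $V^*$ is bounded and is attained by a Borel map $f_1$.

\medskip
\textbf{Achievability:} Fix $\xi\in(0,R_1-R)$. Let $f_0(s)$ attain $D(0,s)$ and $f_+(s)$ attain $D(R+\xi,s)$. The transmitter tracks $f_1(S)$ through blocks of doubling length. It then predicts the accumulated information density and makes up any shortfall in a short last block.

\emph{Step 1: The policy.} Let
\[
n_0=|\Xc|\lceil\sqrt n+n\delta^{3/2}\rceil,\qquad n_B=\lceil n\delta^{1/2}\rceil,\qquad t=n-n_B .
\]
The pilot block ends at $t_0=n_0$. For $1\le b<B$, block $b$ ends at $t_b=\lfloor2^{b-B+1}t\rfloor$, where $B$ is chosen so that $2n_0\le t_1<4n_0$. Then $a=o(n_0)$, $n_0=o(n\delta)$, $n_b\le3t_{b-1}$ for $b\ge1$, and $B=O(\ln(1/\delta))$.

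After the pilots, the transmitter gives up on the message if an event $\Gamma$, determined by $Y^{n_0}$, occurs. In case (a), $\Gamma$ is empty. For case (b) it is defined in Step 4.

Before block $b$, the transmitter computes $\sigma_b=\chi_h(\sbar_{t_{b-1}})$, where $h=t_{b-1}^{-1/2}$ and $\chi_h$ is given by Lemma~\ref{lem:select} for $f_1$. The type $p_b$ is the one nearest to
\[
\begin{cases}
f_0(\sigma_b)&\text{on }\Gamma,\\
f_1(\sigma_b)&\text{on }\Gamma^c,\text{ if }b<B,\\
(1-w)f_1(\sigma_B)+wf_+(\sigma_B)&\text{on }\Gamma^c,\text{ if }b=B.
\end{cases}
\]
Each of these distributions has $J(\cdot,\sigma_b)\succeq2\eta$, and $|\sigma_b-s_0|\le\rho+o(1)$. We take $\rho$ so small that, for large $n$, $J(p_b,s)\succeq\eta$ for all $b$ and all $s$ with $|s-s_0|\le\rho$.

To define $w$, let $\bar g(s)$, $\bar V_{\sf r}(s)$ and $\bar J(s)$ be the averages of $g(p_b,s)$, $\Vr(p_b,s)$ and $J(p_b,s)$ over $0\le b<B$, with weights $n_b/t$. Thus $\bar J(s)=J(\ph_t,s)$. With $b(i)$ the block containing time $i$, put
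\[
\beta=\bar J^{-1}\bar g,\qquad \bar V=\bar V_{\sf r}+\beta^{\sf T}\bar J\beta,\qquad G(s)=\sum_{i\le t}\ib_{p_{b(i)},s}(X_i,Y_i).
\]
The prediction and the mixing weight are
\[
\hat T=G(\sbar_t)+\beta(\sbar_t)\cdot L_t(\sbar_t),\qquad
w=\min\bigg\{1,\ \frac{\big[tR+(\sqrt{\bar V(\sbar_t)}+5\xi)n\delta-\hat T\big]^+}{\xi n_B}\bigg\}.
\]
They depend only on $Y^{n_0}$ and earlier joint types, so we have defined a policy.

\emph{Step 2: Error probability.} Let $N_b$ be the centered counts of block $b$, and let
\[
\Gc=\{|N_b|\le\kappa_0\sqrt{n_ba}\ \text{ for }0\le b\le B\}.
\]
By \eqref{eq:azuma}, $\P(\Gc^c)\le e^{-5a}$ if the constant $\kappa_0$ is large. On $\Gc$ we have $|s_0-S|=o(1)$, so Lemma~\ref{lem:upper} applies at the end of every block. Define
\[
\Omega=n_0+\sum_{b\ge1}(n_b|\sigma_b-S|+1)+\sum_{b\ge0}|N_b| .
\]
The times $t_b$ grow geometrically. Hence \eqref{eq:azuma} and \eqref{eq:rough} give
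\begin{align}
\E[\Omega\one_\Gc]\le n_0+C\sqrt n=o(n\delta). \label{eq:omega}
\end{align}
On $\Gc$, they also give $\Omega\le Cn\delta$, $|L_t(S)|\le Cn\delta$, and $|\sbar_t-S|+|\sigma_B-S|\le C\delta$.

We now work on $\Gc\cap\Gamma^c$. Since $\nabla G(S)=t\bar g(S)+O(n\delta)$,
\[
G(\sbar_t)=G(S)+t\bar g(S)\cdot(\sbar_t-S)+O(a).
\]
Also $\beta(\sbar_t)=\beta(S)+O(\delta)$. By \eqref{eq:lin}, the terms of $\hat T$ that are linear in $\sbar_t-S$ cancel, leaving
\begin{align}
\hat T=G(S)+\beta(S)\cdot L_t(S)+O(a). \label{eq:pred}
\end{align}
We have $G(S)\ge\sum_{b<B}(n_bI(p_b,S)-C|N_b|)$, and $I(p_b,S)\ge R-C|\sigma_b-S|-C/n_b$ for $b\ge1$. Therefore
\begin{align}
tR-\hat T\le C\Omega+Ca. \label{eq:deficit}
\end{align}
The numerator in the definition of $w$ is thus $O(n\delta)=o(n_B)$, and $w<1$ for large $n$.

Let $T_b$ be the sum of $\imath_{p_b,S}(X_i,\Yt_i)$ over block $b$, and let $T=\sum_{b<B}T_b$. For a fixed vector $\beta'$, put
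\[
\Psi(\beta')=T-G(S)-\beta'\cdot L_t(S).
\]
Given the state, the message and the codebook, this is a sum of bounded martingale differences $\imath-\ib-\beta'\cdot\ell$. Given $X_i$, the variable $\imath-\ib$ is orthogonal to $\ell$, so
\[
\langle\Psi(\beta')\rangle=t\big(\bar V_{\sf r}(S)+\beta'^{\sf T}\bar J(S)\beta'\big).
\]
For fixed $\beta'$ and $v>0$, \eqref{eq:freedman} gives
\begin{align}
\P\big(\Psi(\beta')\le-(v+\xi)n\delta,\ \langle\Psi(\beta')\rangle\le nv^2\big)\le e^{-(1+\xi/v)^2a(1-o(1))}=o(e^{-a}). \label{eq:tail}
\end{align}

On $\Gc$ the vector $\beta(S)$ is bounded. So a finite set, independent of $n$, always contains a $\beta'$ with
\[
|(\beta'-\beta(S))\cdot L_t(S)|\le\xi n\delta,\qquad \sqrt{\langle\Psi(\beta')\rangle/n}\le\sqrt{\bar V(S)}+\xi .
\]
Apply \eqref{eq:tail} to all vectors in this set and to finitely many levels $v\in\{\xi,2\xi,\dots\}$. By \eqref{eq:pred}, outside an event of probability $o(e^{-a})$,
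\[
T\ge\hat T-\big(\sqrt{\bar V(\sbar_t)}+4\xi+o(1)\big)n\delta .
\]
In the last block, concavity of $I$ gives $T_B\ge n_B(R+w\xi)-o(n\delta)$. Adding the two bounds and using the definition of $w$,
\[
T+T_B\ge nR+(\xi-o(1))n\delta .
\]

Finally, $\hat I_b-T_b/n_b$ is a conditional divergence minus the divergence of the empirical law of $\Yt$ from $p_b\Wt_S$. Bounding the latter by the $\chi^2$ divergence gives $n_b\hat I_b\ge T_b-C|N_b|^2/n_b\ge T_b-Ca$. Both $Ba$ and $|T_0|$ are $o(n\delta)$, and so is $B\ln n$. Lemma~\ref{lem:coding}(i) with $\gamma=\xi n\delta/2$ yields a code with
\begin{align}
P_e\le\P(\Gamma)+o(e^{-a}). \label{eq:pe}
\end{align}

\emph{Step 3: MSE.} Let $\mu_\xi(s)=[D(R+\xi,s)-D(R,s)]/\xi$. By convexity, $\Phi(\ph,S)\le\sum_b(n_b/n)\Phi(p_b,S)$. On $\Gc$, the Lipschitz bounds then give
\[
\Phi(\ph,S)\le D(0,S)+\Big(\Delta(S)+\frac{n_Bw\xi}{n}\mu_\xi(\sigma_B)\Big)\one_{\Gamma^c}+\frac{C\Omega}{n}.
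\]
On $\Gc\cap\Gamma^c$, \eqref{eq:deficit} shows that $n_Bw\xi/n\le(\sqrt{\bar V(\sbar_t)}+5\xi)\delta+C(\Omega+a)/n$.

For each fixed $k\ge1$, Lemma~\ref{lem:select} gives $f_1(\sigma_{B-k})\to f_1(S)$ in probability. The blocks before block $B-k$ have total weight at most $2^{-k}$. Hence $(\bar V(\sbar_t)-V^*(S))\one_{\Gamma^c}\to0$ in probability. Likewise $\mu_\xi(\sigma_B)\to\mu_\xi(S)$, and all these quantities are bounded. By \eqref{eq:upper} and \eqref{eq:omega}, every message satisfies
\begin{align}
n\MSE(m)\le\E[D(0,S)+\Delta(S)\one_{\Gamma^c}]+\delta\E\big[\mu_\xi(S)(\sqrt{V^*(S)}+5\xi)\one_{\Gamma^c}\big]+o(\delta). \label{eq:ach}
\end{align}
In case (a), \eqref{eq:pe} gives $P_e\le\eps_n$ for large $n$. Since $\mu_\xi\downarrow\mu$ as $\xi\downarrow0$, the upper bound follows.

\emph{Step 4: The event $\Gamma$ in case (b).} List the pilot output sequences in decreasing order of $\Delta(s_0)$. Let $\Gamma$ be the longest initial segment of probability at most $\eps-n^{-1/2}$. Then \eqref{eq:pe} gives $P_e\le\eps$ for large $n$. By (A2), some input letter has two possible sensing outputs with probabilities bounded away from zero. Each sequence therefore has probability at most $e^{-cn_0}$, and $\P(\Gamma)\ge\eps-2n^{-1/2}$.

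Let $\lambda_n$ be the value of $\Delta(s_0)$ at the cut. Since $\Delta(s_0)\to\Delta(S)$ in probability, the density condition gives $\lambda_n\to\lambda$ and $\P(\Gamma\triangle\Oc)\to0$. Write
\[
\E[\Delta(S)(\one_\Oc-\one_\Gamma)]=\lambda_n(\eps-\P(\Gamma))+\E[(\Delta(S)-\lambda_n)(\one_\Oc-\one_\Gamma)].
\]
The last integrand can be positive only if $|\Delta(s_0)-\Delta(S)|\ge u:=|\Delta(S)-\lambda_n|$. Given $S$, this has probability at most $Ce^{-cn_0u^2}$. The density is bounded near $\lambda$, so $\E[ue^{-cn_0u^2}]=O(1/n_0)$.

The first term of \eqref{eq:ach} is therefore at most $\alpha_\eps(R)+O(n^{-1/2})$. In the second term, $\Gamma$ may be replaced by $\Oc$ at a cost of $o(\delta)$. Letting $\xi\downarrow0$ proves the upper bound.

\medskip
\textbf{Converse:} Take codes that meet the error constraint and are within $o(\delta)$ of $\alpha^*$. Let the message be uniform, and put $Z=(M,Y^n)$ and $\bar\Phi=\min\{\Phi(\ph,S),1/\eta\}$. By Lemma~\ref{lem:lower}, $\alpha^*\ge\E\bar\Phi-o(\delta)$.

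\emph{Step 1: Two kinds of failure.} Now let $T=\sum_{i\le n}\imath_{\ph,S}(X_i,\Yt_i)$, so that $|T-nI(\ph,S)|\le C|N|$. Define
\[
\Fc=\{T\le nR-n\delta^{3/2}\},\qquad \Uc=\{I(\ph,S)<R-\kappa_1\delta\}.
\]
Lemma~\ref{lem:coding}(ii) with $\gamma=n\delta^{3/2}$ gives $\P(\Fc)\le P_e+o(e^{-a})$. By \eqref{eq:azuma}, we can fix $\kappa_1>1+C_I/\sqrt\eta$ so large that $\P(\Uc\setminus\Fc)=o(e^{-a})$. Hence
\begin{align}
\P(\Uc)+\P(\Fc\setminus\Uc)\le P_e+o(e^{-a}). \label{eq:split}
\end{align}
We always have $\bar\Phi\ge D(0,S)$, and on $\Uc^c$ we have $\bar\Phi\ge D(R,S)-C_D\kappa_1\delta$. We claim that
\begin{align}
\P(\Fc\setminus\Uc)\le e^{-(1-o(1))a}. \label{eq:rare}
\end{align}
In case (a), this follows from \eqref{eq:split}, as does $\P(\Uc)=o(\delta)$.

In case (b), consider the identity
\begin{align}
\E[D(0,S)+\Delta(S)\one_{\Uc^c}]=\alpha_\eps(R)+\lambda(\eps-\P(\Uc))+\E\big[|\Delta(S)-\lambda|\one_{\Uc\triangle\Oc}\big]. \label{eq:lagr}
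\end{align}
Its left side is at most $\E\bar\Phi+C\delta$, which is at most $\alpha_\eps(R)+O(\delta)$ by the achievability part. By \eqref{eq:split}, $\eps-\P(\Uc)\ge\P(\Fc\setminus\Uc)-o(\delta)$. It follows that $\P(\Fc\setminus\Uc)=O(\delta)$, which implies \eqref{eq:rare}. It also follows that the last expectation in \eqref{eq:lagr} vanishes in the limit. Since $\P(\Delta(S)=\lambda)=0$, we get $\P(\Uc\triangle\Oc)\to0$.

\emph{Step 2: A margin is necessary.} Fix $\xi\in(0,1)$. We show that
\[
\Ec=\Uc^c\cap\big\{J(\ph,S)\succeq\eta,\ I(\ph,S)<R+(\sqrt{V(\ph,S)}-\xi)\delta\big\}
\]
has vanishing probability.

The part of $\Ec$ where $I(\ph,S)<R-\xi\delta/2$ lies in $(\Fc\setminus\Uc)\cup\{|N|>cn\delta\}$, whose probability vanishes. Suppose that the rest has probability bounded away from zero along a subsequence. This remains true if we also require that $|N^Y|\le\sqrt n\,a^{1/4}$ and that $S$ lie in a suitable fixed compact subset of the interior of $\Sc$.

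Partition the range of $(\ph,S)$ into $O(a^C)$ cells of diameter at most $1/a$. Restricting the event to its most likely cell gives an event $\Ec'$, determined by $(Z,S)$, with $\P(\Ec')\ge e^{-o(a)}$. Along a further subsequence the cells converge to a point. In the rest of this step, $J,g,\Vr,V$ denote the values at that point. They satisfy $J\succeq\eta$ and $\sqrt V\ge\xi/2$. Put
\[
\tau=\frac{\sqrt V-\xi/4}{V},\qquad \theta=\tau\delta J^{-1}g .
\]
Then $0<\tau^2V<1$ and $|\theta|\le\delta/\sqrt\eta$.

For $(z,s)\in\Ec'$, we keep $z$, and hence $x^n$ and $\ph$, and move the state to $s'=s-\theta$. For large $n$, $s'$ is in the interior of $\Sc$. The following three statements hold uniformly on $\Ec'$.
\begin{itemize}
\item The pair $(z,s')$ is not in $\Uc$, because $I(\ph,s')\ge R-\delta/2-C_I\delta/\sqrt\eta$.

\item By \eqref{eq:score}, $\theta\cdot L_n(s)=O(a^{3/4})$, and $\nabla L_n=-nJ+o(n)$ between $s$ and $s'$. Also $\pi(s')/\pi(s)\to1$. So the joint density of $(Z,S)$ at $(z,s')$ equals its value at $(z,s)$ times
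\[
\exp\big(-\tau^2a\,g^{\sf T}J^{-1}g+o(a)\big).
\]

\item Given $(Z,S)=(z,s')$, the outputs $\Yt_i$ are independent with laws $P_{s'}(\cdot|x_i,y_i)$. The conditional variance of $T$ is $n\Vr+o(n)$. Its conditional mean is
\[
\sum_i\ib_{\ph,s'}(x_i,y_i)=nI(\ph,s)-n\theta\cdot g+o(n\delta)\le nR+\big(\tau\Vr-\tfrac34\xi+o(1)\big)n\delta,
\]
where we used $\sqrt V=\tau\Vr+\tau g^{\sf T}J^{-1}g+\xi/4$. Consequently,
\[
\P(\Fc\,|\,Z=z,S=s')\ge\exp(-\tau^2a\Vr-o(a)).
\]
For $\Vr>0$ this is \eqref{eq:md} with $x_n=\tau\Vr n\delta$. For $\Vr=0$ it follows from Chebyshev's inequality.
\end{itemize}
The shift $\theta$ is the same for all $(z,s)\in\Ec'$, so it is injective and preserves Lebesgue measure. Summing over $z$ and integrating over $s$ gives
\[
\P(\Fc\setminus\Uc)\ge\P(\Ec')\,e^{-\tau^2Va-o(a)}\ge e^{-\tau^2Va-o(a)} .
\]
Since $\tau^2V<1$, this contradicts \eqref{eq:rare}. Hence $\P(\Ec)\to0$.

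\emph{Step 3: The cost of the margin.} Fix $s$, and consider the types $p$ that satisfy
\begin{align}
I(p,s)\ge R-\kappa_1\delta,\qquad \Phi(p,s)\le D(R,s)+\mu(s)\sqrt{V^*(s)}\,\delta. \label{eq:near}
\end{align}
For large $n$ they have $J(p,s)\succeq\eta$. Their limit points attain $D(R,s)$, so eventually they all satisfy $\sqrt{V(p,s)}\ge\sqrt{V^*(s)}-\xi$. By bounded convergence, the states for which this fails at length $n$ have probability $o(1)$.

Suppose that $S$ is not such a state, that $(\ph,S)$ satisfies \eqref{eq:near}, and that $\Ec$ does not occur. Then $I(\ph,S)\ge R+(\sqrt{V^*(S)}-2\xi)\delta$. Since $D$ is convex and Lipschitz in the rate,
\[
\bar\Phi\ge D(R,S)+\big(\mu(S)\sqrt{V^*(S)}-2C_D\xi\big)\delta .
\]
This bound also holds if the second condition in \eqref{eq:near} fails. It therefore holds on $\Uc^c$ except with probability $o(1)$, and on the exceptional event we still have $\bar\Phi\ge D(R,S)-C\delta$. As $\xi$ is arbitrary,
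\[
\E\bar\Phi\ge\E[D(0,S)+\Delta(S)\one_{\Uc^c}]+\delta\E\big[\mu(S)\sqrt{V^*(S)}\,\one_{\Uc^c}\big]-o(\delta).
\]
In case (a), $\P(\Uc)=o(\delta)$ gives the lower bound. In case (b), the first term is at least $\alpha_\eps(R)-o(\delta)$ by \eqref{eq:split} and \eqref{eq:lagr}, and $\P(\Uc\triangle\Oc)\to0$ gives the lower bound.
\end{IEEEproof}

\section{Numerical Evaluation}
We evaluate the results for on-off signaling under an unknown interference level $S\in[s_-,s_+]\subset(0,\frac12)$, with any prior that satisfies (A1). The input is binary, and
\[
\Yt=X\oplus\tilde U,\qquad Y=XU,
\]
where $U$ and $\tilde U$ are Bernoulli$(S)$. Only the letter $X=1$ produces a sensing signal. We compare \emph{independent} noise, where $U$ and $\tilde U$ are independent given $S$, with \emph{common} noise, where $U=\tilde U$. Both models satisfy (A2) and (A3).

Identify an input distribution with $p=\P(X=1)$, and put $q=p(1-s)+(1-p)s$. With $H_2$ the binary entropy in nats,
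\[
I(p,s)=H_2(q)-H_2(s),\qquad \Phi(p,s)=s(1-s)/p .
\]
Let $0<R<\ln2-H_2(s_+)$, and let $p_R(s)\in(\frac12,1)$ solve $I(p,s)=R$. This function is strictly decreasing, and $D(R,s)=s(1-s)/p_R(s)$. Define $s_\eps\in[s_-,s_+]$ by $\P(S>s_\eps)=\eps$. By Theorem~\ref{thm:first}, the least normalized MSE is
\begin{align*}
&\E[S(1-S)]/p_R(s_\eps)&&\text{for }K=1,\\
&\E\Big[S(1-S)\Big(\frac{\one\{S\le s_\eps\}}{p_R(S)}+\one\{S>s_\eps\}\Big)\Big]&&\text{for }K=\infty .
\end{align*}
Feedback thus gives a strict gain at every such rate and every $\eps\in[0,1)$.

The function $\Delta(s)=s(1-s)(1/p_R(s)-1)$ has a positive derivative, so the condition of Theorem~\ref{thm:second}(b) holds for all $\eps\in(0,1)$. Evaluate $p$ and $q$ at $p=p_R(s)$, and put
\[
\Lambda_1=\ln\frac{(1-s)(1-q)}{sq},\qquad \Lambda_0=\ln\frac{(1-s)q}{s(1-q)} .
\]
Given $X=x$, the information density is a constant minus $\Lambda_x\tilde U$. The slope of $D$ and the usual channel dispersion are
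\[
\mu(s)=\frac{s(1-s)}{p^2(1-2s)\ln\frac{q}{1-q}},\qquad V_0=s(1-s)\big(p\Lambda_1^2+(1-p)\Lambda_0^2\big).
\]
Since $\partial I/\partial s=-p\Lambda_1-(1-p)\Lambda_0$, formula \eqref{eq:V} gives
\[
V^*_{\sf ind}=V_0+\frac{s(1-s)}{p}\big(p\Lambda_1+(1-p)\Lambda_0\big)^2,\qquad V^*_{\sf com}=\frac{s(1-s)(1-p)}{p}\Lambda_0^2 .
\]

\begin{table}[h]
\centering
\caption{Values at the state $s=0.1$, with rates in nats.}
\label{tab:values}
\begin{tabular}{c c c c c c}
\hline
$p_R(s)$ & $R$ & $D(R,s)$ & $V_0$ & $V^*_{\sf ind}$ & $V^*_{\sf com}$\\
\hline
0.90 & 0.146 & 0.10 & 0.162 & 0.259 & 0.138\\
0.75 & 0.286 & 0.12 & 0.332 & 0.709 & 0.278\\
0.60 & 0.355 & 0.15 & 0.418 & 1.101 & 0.381\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:values} lists some values. As $p\downarrow\frac12$, we have $V^*_{\sf ind}/V_0\to3$ and $V^*_{\sf com}/V_0\to1$. Near the capacity of a state, the estimation error therefore accounts for about two thirds of the dispersion under independent noise. The two noise models have the same region, but their dispersions in such a state differ by a factor close to three.

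\section{Conclusion}
For regular finite-alphabet channels with a fixed continuous state, we determined the rate-MSE region for every feedback alphabet size and error probability. The open-loop formula of \cite{Seo} is one case of it. With unrestricted feedback, and under the additional conditions of Theorem~\ref{thm:second}, we also determined the second-order term. Its dispersion contains the inverse Fisher information, so sensing accuracy affects the rate margin that reliable communication requires. We have not treated continuous alphabets or the second-order term for a finite feedback alphabet.

\end{document}
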